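# Convergence rate of the estimation error for every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** E and Wang bounded the universal estimation error of a class whose fat-shattering dimension is $O(\epsilon^{-p})$. We replace this worst-case hypothesis by one about the data. Let $s_n$ be the average margin with which $n$ random data points can be shattered one after another, and let $D_n$ be the total margin when the $i$-th point has weight $i^{-1/2}$. For every class, every distribution and all $m\le n$, we prove that the Rademacher average satisfies

$$s_n\le R_n\le (1+m^{-1/2})\,s_m+C\log(en/m)\,D_m/\sqrt n .$$

Consequently, for $p>2$, a distribution has rate $n^{-1/p}$ if and only if $s_n$ has that rate. For slowly varying rates, $R_n/s_n\to1$. The case $m=n$ contains both the Rudelson–Vershynin bound and the bracketing entropy bound, and it can improve on the former by a power of $n$.

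## 1 Background

Let $Z_1,\dots,Z_n$ be independent data with distribution $\mu$ and empirical measure $\mu_n$. Let $\mathcal F$ be a class of integrable functions, taken to be countable so that all suprema are measurable. If $\mathcal F$ is the excess loss class of a learning problem, the expected excess risk of the empirical minimizer is at most the *$\mu$-estimation error*

$$\mathcal E_n=\mathbb E\sup_{f\in\mathcal F}|\mathbb E_{\mu_n}f-\mathbb E_\mu f|.$$

Its supremum over $\mu$ is the *universal estimation error*.

Suppose that $\mathcal F$ is bounded by 1 and $\mathrm{fat}_\epsilon(\mathcal F)=O(\epsilon^{-p})$. The main theorem of E and Wang [8], which builds on Mendelson [14], bounds the universal estimation error by $O(n^{-1/2})$ for $p<2$, by $O(n^{-1/2}\log^2n)$ for $p=2$, and by $O(n^{-1/p})$ for $p>2$. When the dimension has exact order $\epsilon^{-p}$, they attain the last rate with a distribution that changes with $n$.

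Two stronger worst-case results are known. The theorem of Rudelson and Vershynin [19] gives, for an excess loss class,

$$\mathcal E_n\le \frac C{\sqrt n}\int_0^\infty\sqrt{\min(n,\mathrm{fat}_\epsilon(\mathcal F))}\,d\epsilon. \tag{1.1}$$

Alon, Hanneke, Moran and Waknine [4], following Aiyer et al. [1], obtained the optimal leading constant from a single scale. They bound the error by $\gamma+O(\sqrt{d/n})$ if at most $d\ge1$ points can be shattered with gap $\gamma$.

These results do not identify the rate for the distribution at hand. There are classes with $\mathrm{fat}_\epsilon\asymp\epsilon^{-p}$ for which every fixed distribution has rate $o(n^{-1/p})$; see Section 6.3. For a fixed distribution, Talagrand [20] characterized convergence to zero by shattering. For classes of sets he also related the rate to shattering [21], and this is the closest earlier work we know. The theorem of Bednorz and Latała [6] describes Rademacher averages up to constants, but by a chaining decomposition rather than by shattering.

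We bound the error on both sides by the margins with which the data themselves can be shattered (Theorems 3.4 and 4.1). For real-valued, possibly unbounded classes and $p>2$, this turns the theorem of [8] into a necessary and sufficient condition for each distribution. The ratio of the two bounds tends to one as $p\to\infty$ (Theorem 4.2). For $p\le2$ our upper bound still contains (1.1), but the two bounds need not match. We do not recover the second-order term of [4].

## 2 Preliminaries

Logarithms are natural, $C$ and $c$ denote positive absolute constants, and $[n]=\{1,\dots,n\}$. We write $\mathcal F|_n=\{(f(Z_1),\dots,f(Z_n)):f\in\mathcal F\}$.

### 2.1 Rademacher average

Let $r_1,r_2,\dots$ be independent uniform signs. For nonempty $T\subset\mathbb R^n$, put

$$b(T)=\mathbb E\sup_{t\in T}\langle r,t\rangle,\qquad R_n=\frac1n\,\mathbb E\,b(\mathcal F|_n).$$

The average with absolute values used in [8] is $R_n$ for the class $\mathcal F\cup(-\mathcal F)$. If $0\in\mathcal F$, symmetrization [22, Section 2.3] gives

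$$\mathcal E_n\le4R_n,\qquad R_n\le2\mathcal E_n+n^{-1/2}\sup_f|\mathbb E_\mu f|. \tag{2.1}$$

As in [8], we therefore state our bounds for the Rademacher average.

### 2.2 Fat-shattering dimension and total margin

A set $I\subset[n]$ is *$\epsilon$-shattered* by $T$ if there is $x\in\mathbb R^I$ such that, for each $\sigma\in\{\pm1\}^I$, some $t\in T$ has $\sigma_i(t_i-x_i)\ge\epsilon$ for all $i\in I$. The largest such $|I|$ is $\mathrm{fat}_\epsilon(T)$. Its supremum over all finite restrictions of $\mathcal F$ is $\mathrm{fat}_\epsilon(\mathcal F)$. We now allow the points, levels and margins to be chosen one after another.

**Definition 2.1.** A *shattering tree* for $T$ is a finite binary tree whose internal nodes carry *tests* $(i,x,\gamma)\in[n]\times\mathbb R\times(0,\infty)$. Moving to the child $\sigma=\pm1$ imposes the constraint $\sigma(t_i-x)\ge\gamma$. On each path from the root to a leaf, no index may be tested twice, and some $t\in T$ must satisfy all the constraints.

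Choose a path by fair coins. Let $\gamma_i$ be the margin of its test of index $i$, or 0 if there is none. For $w\in[0,\infty)^n$, the *total margin* is

$$S(T;w)=\sup_{\text{trees}}\mathbb E\sum_iw_i\gamma_i .$$

We omit $w$ when all weights are 1. The two quantities in our bounds are

$$s_n=\frac1n\,\mathbb E\,S(\mathcal F|_n),\qquad D_n=\mathbb E\,S\big(\mathcal F|_n;(i^{-1/2})_{i\le n}\big).$$

Trees of this kind originate in online learning [12, 18]. Varying margins appear in [5], and averaging over a random path appears in [9]. Here the tree may use only the data points, each at most once.

**Lemma 2.2.** *The total margin is nondecreasing in $T$ and $w$, sublinear in $w$, and unchanged when coordinates of weight zero are deleted. The sequence $ns_n$ is nondecreasing, $s_n$ is nonincreasing, and*

$$\sqrt n\,s_n\le D_n\le\frac32\sum_{m\le n}\frac{s_m}{\sqrt m}. \tag{2.2}$$

*Proof.* Enlarging $T$ admits more trees, and $S(T;\cdot)$ is a supremum of linear forms with nonnegative coefficients. To delete coordinates of weight zero, attach one coin to each index and condition on the coins of those coordinates. The tree collapses to a tree on the other coordinates.

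The average of $1_I$ over the $m$-subsets of $[n]$ is $(m/n)1_{[n]}$, so sublinearity gives $s_n\le s_m$. For (2.2), use $i^{-1/2}\ge n^{-1/2}$ and the identity

$$(i^{-1/2})_{i\le n}=n^{-1/2}1_{[n]}+\sum_{m<n}\big(m^{-1/2}-(m+1)^{-1/2}\big)1_{[m]}. \tag{2.3}$$

It gives $D_n\le\sqrt n\,s_n+\frac12\sum_{m<n}s_m/\sqrt m$, and $\sqrt n\,s_n\le\sum_{m\le n}s_m/\sqrt m$. ∎

**Lemma 2.3.** *Let $T\subset\mathbb R^n$ and $v_\epsilon=\mathrm{fat}_\epsilon(T)$. Then*

$$\sup_\epsilon\epsilon v_\epsilon\le S(T)\le C\int_0^\infty v_\epsilon\log\frac{en}{v_\epsilon}\,d\epsilon,\qquad S\big(T;(i^{-1/2})\big)\le C\int_0^\infty\sqrt{v_\epsilon}\,d\epsilon .$$

*Proof.* A shattered set gives a tree, which proves the first inequality. For the others we may take $T$ finite. We count shattered cells as in [2, 15, 19].

An *$h$-cell* is a pair $(I,x)$ with $x\in(h\mathbb Z)^I$, where $I$ may be empty. A set $A$ *shatters* it if $A$ realizes every choice between $t_i\le x_i$ and $t_i\ge x_i+h$ for $i\in I$. Let $N_h(A)$ count these cells. If $A_-,A_+\subset A$ are separated in coordinate $i$ by a gap of length at least $2h$, then

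$$N_h(A)\ge N_h(A_-)+N_h(A_+). \tag{2.4}$$

Indeed, a cell shattered by both sets cannot use $i$. Adding to it a fixed grid interval inside the gap gives a cell shattered by $A$ and by neither subset.

Follow a random path in a tree, and let $A$ be the set satisfying the constraints so far. By (2.4), each test with margin at least $h$ lowers $\log_2N_h(A)$ by at least 1 in expectation. No test raises it. Hence

$$\mathbb E\,\#\{i:\gamma_i\ge h\}\le\log_2N_h(T). \tag{2.5}$$

Now fix $I$. Split the vectors $x$ for which $T$ shatters the $h$-cell $(I,x)$ into $4^{|I|}$ classes modulo $4h$. Repeated use of (2.4) shows that each class $H$ has $|H|\le N_{2h}(H)$. Every cell shattered by $H$ is shattered by $T$, because the projection of $T$ meets every closed orthant with vertex in $H$. Therefore

$$N_h(T)\le N_{2h}(T)\sum_{j\le v_{h/2}}\binom nj4^j\le N_{2h}(T)\,(4en/v_{h/2})^{v_{h/2}} .$$

Since $N_h(T)=1$ for large $h$, we may iterate this. Integrating (2.5) over $h$ then gives the second inequality, the $k$-th iterate contributing a factor $2^{-k}$.

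For the third, apply the second to the first $m$ coordinates and use (2.3). If $\psi_m(v)=(v\wedge m)\log(em/(v\wedge m))$, then $n^{-1/2}\psi_n(v)+\sum_m m^{-3/2}\psi_m(v)\le C\sqrt v$. ∎

### 2.3 Relative entropy

In place of a maximal inequality over finite nets, we use the relative entropy $\mathrm{KL}(\nu\|Q)$, its chain rule, and the inequality

$$\mathbb E_\nu g\le \mathrm{KL}(\nu\|Q)+\log\mathbb E_Qe^g. \tag{2.6}$$

The proof below draws on several earlier ideas. Counting shattered sets goes back to Pajor [17], and bounding a cover by a power of such a count is the method of [15, 19]. Fractional covers were used for shattering trees in [7]. Chaining with a truncated quadratic distance is the easy half of the Bernoulli theorem [6]; see [13] for a formulation by relative entropy. Covers built by predicting from a random subsample appear in [3, 4, 10]. The new ingredient is a weighted count that treats all margins at once and can be compared with a randomly weighted tree.

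## 3 Upper bound

We first prove a bound for a fixed set of vectors.

**Theorem 3.1.** *Let $T\subset\mathbb R^n$ be finite and nonempty, and let $0<\delta\le1$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and put $W=\{i:U_i\le\delta\}$. Then*

$$b(T)\le\delta^{-1}\,\mathbb E\,S(T;1_W)+C\log(e/\delta)\,\mathbb E\,S(T;U^{-1/2}1_W).$$

The proof uses a potential on subsets of $T$. Consider functions $v$ on these subsets, with values in $[-\infty,\infty)$, that increase with inclusion and have $v(\emptyset)=-\infty$. For $\gamma>0$ define

$$M_{i,\gamma}v(A)=\max_x\tfrac12\big[v(A\cap\{t_i\le x-\gamma\})+v(A\cap\{t_i\ge x+\gamma\})\big].$$

This is again such a function. The operator preserves order, and $M_{i,\gamma}v\le v$.

For $k\in\mathbb Z$ and $a\in\{0,1,2,\dots\}^n$, let $M^k_a$ be the composition of the operators $M_{i,2^{k-a_i-1}}$ over the indices with $a_i\ne0$, with the smallest index outermost. Let $|a|$ be the number of these indices, and put $\theta_j=4^{-j}$.

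Fix integers $k_0\le k_1$. For $0<\lambda\le1$, set $V^\lambda_{k_0-1}=0$ on nonempty sets and define

$$V_k^\lambda(A)=2^k\log\sum_a\lambda^{|a|}\Big(\prod_i\theta_{a_i}\Big)\exp\big(2^{-k}M_a^kV^\lambda_{k-1}(A)\big),\qquad k_0\le k\le k_1. \tag{3.1}$$

These functions increase with inclusion, and $V^\lambda_{k-1}\le V^\lambda_k\le V^\lambda_{k-1}+2^kn\lambda$. We write $V_k=V_k^\delta$.

**Lemma 3.2.** $V_{k_1}(T)\le C\sqrt\delta\;\mathbb E\,S(T;U^{-1/2}1_W)$.

*Proof.* Fix $\lambda\le\delta$. Start from $A=T$ and run the following process for $k=k_1,\dots,k_0$. Draw $a=a_k$ with probability proportional to its term in (3.1). Then test the indices with $a_i\ne0$ in increasing order, with margins $2^{k-a_i-1}$, at levels attaining the successive maxima in $M^k_aV^\lambda_{k-1}(A)$. At each test, restrict the current set according to a fair coin.

The resulting set $A'$ is nonempty and is the starting set at the next scale. Given $a$,

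$$\mathbb E\,V^\lambda_{k-1}(A')=M^k_aV^\lambda_{k-1}(A),\qquad \mathbb E\,V^{\lambda/2}_{k-1}(A')\le M^k_aV^{\lambda/2}_{k-1}(A).$$

Jensen's inequality in (3.1) therefore gives

$$(V_k^\lambda-V_k^{\lambda/2})(A)\le2^k\log2\;\mathbb E|a|+\mathbb E\,(V_{k-1}^\lambda-V_{k-1}^{\lambda/2})(A').$$

Put $G(\lambda)=\mathbb E\sum_k2^k|a_k|$. Since $V^\lambda_{k_1}(T)\to0$ as $\lambda\to0$, we obtain

$$V_{k_1}(T)\le\log 2\sum_{l\ge0}G(2^{-l}\delta). \tag{3.2}$$

To bound $G(\lambda)$, we couple the process with independent weights. Replacing $a_i$ by 0 cannot decrease $M_a^kV^\lambda_{k-1}(A)$. So, given the past and $a_1,\dots,a_{i-1}$, the probability of $a_i=j\ge1$ is at most $\lambda\theta_j$ times that of $a_i=0$. Generate $a_i$ by asking in turn whether $a_i=1,2,\dots$, and set $a_i=0$ if all these trials fail. The trial $(i,j)$ at scale $k$ has conditional success probability $p_k\le\lambda\theta_j$. We set $p_k=0$ if it is not held.

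Give each pair $(i,j)$ an independent uniform variable $Y_{ij}$. Up to its first success, let the trial $(i,j)$ at scale $k$ succeed when

$$Y_{ij}\le c_k:=1-\prod_{l\ge k}(1-p_l).$$

Use fresh randomness afterwards. This produces the correct law, since after the earlier failures $Y_{ij}$ is conditionally uniform on $(c_{k+1},1]$.

Let $g=2^k$ if the first success of $(i,j)$ occurs at scale $k$, and $g=0$ if there is none. Condition on all randomness except $Y_{ij}$. The run before the first success does not depend on $Y_{ij}$. Thus $g$ is a nonincreasing function of $Y_{ij}$, and it takes each value $2^k$ on an interval of length at most $\beta=\lambda\theta_j$. Consequently

$$\int_\beta^1g\le2\beta g(\beta)\le2\int_0^\beta g. \tag{3.3}$$

Call the test produced by the first success *marked* if $Y_{ij}\le\lambda\theta_j$. The sum of $2^k$ over all successes of $(i,j)$ is at most $2g$. By (3.3), $G(\lambda)$ is at most 6 times the expected sum of $2^k$ over marked tests. *Retain* only the first marked test of each index. This loses at most another factor 2, because an index is tested at most once per scale.

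Let $w_i=\max\{2^j:Y_{ij}\le\lambda\theta_j\}$, or 0 if this set is empty. A retained test at scale $k$ has $w_i\gamma_i\ge2^{k-1}$. Reserve one coin per index for retained tests, and use separate coins for all other tests. Conditionally on everything except the reserved coins, the weights are fixed and the retained tests form a shattering tree for $T$. Hence $G(\lambda)\le24\,\mathbb E\,S(T;w)$.

The $w_i$ are independent, and $\mathbb P(w_i\ge2^j)\le\lambda4^{1-j}$ for $j\ge1$. They are therefore stochastically dominated by $2(\lambda/U_i)^{1/2}1_{U_i\le\lambda}$. It follows that

$$G(\lambda)\le48\sqrt\lambda\;\mathbb E\,S(T;U^{-1/2}1_W),$$

and (3.2) completes the proof. ∎

Next we turn the potential into approximations. Put $L=\log(e/\delta)$, $\alpha=42L$ and $\rho(x)=\min(1,x^2)$. An approximation at scale $k$ consists of a vector $u$ and a set $J\subset[n]$ of coordinates declared uncertain. Its cost is

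$$d_k(t;u,J)=\sum_i\Big[\delta\rho\Big(\frac{t_i-u_i}{2^k}\Big)+\delta L\,1_{i\in J}+1_{i\notin J,\ |t_i-u_i|>2^k}\Big]. \tag{3.4}$$

**Lemma 3.3.** *For each $k\in[k_0,k_1]$ and nonempty $A\subset T$, there is a finitely supported probability $Q$ on triples $(u,J,B)$, with $\emptyset\ne B\subset A$, that has the following property. For every $t\in A$, some probability $\nu$ carried by the triples with $t\in B$ satisfies*

$$\mathrm{KL}(\nu\|Q)+\tfrac18\mathbb E_\nu d_k(t;u,J)\le\alpha2^{-k}\big(V_k(A)-\mathbb E_\nu V_{k-1}(B)\big). \tag{3.5}$$

*Proof.* By rescaling, take $k=0$, and write $v=V_{-1}$. Let $\Pi_i(A)$ be the sum in (3.1), with $\lambda=\delta$, restricted to $a_1=\dots=a_{i-1}=0$. Thus $\Pi_{n+1}=e^v$ and $\Pi_1=e^{V_0}$. Let $d^{(i)}$ be the part of (3.4) coming from coordinates $i,\dots,n$.

By downward induction on $i$, we construct measures $Q_i[A]$ on triples, with $u$ and $J$ specified on these coordinates. The mass of $Q_i[A]$ will be at most $\Pi_i(A)^\alpha$, and

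$$\int1_{t\in B}\exp\big(-d^{(i)}/8-\alpha v(B)\big)\,dQ_i[A]\ge1\qquad(t\in A). \tag{3.6}$$

The empty set receives the zero measure. For $i=n+1$, put mass $e^{\alpha v(A)}$ on $B=A$.

For the inductive step, let $A_{\le x}$ and $A_{\ge x}$ be the parts of $A$ with $t_i\le x$ and $t_i\ge x$. Define

$$\pi_-(x)=\frac{\Pi_{i+1}(A_{\le x})}{\Pi_{i+1}(A)},\qquad \pi_+(x)=\frac{\Pi_{i+1}(A_{\ge x})}{\Pi_{i+1}(A)},$$

$$e_j=\sup_x\big(\pi_-(x)+\pi_+(x+2^{-j})-1\big)_+,\qquad \eta=\delta\sum_{j\ge1}\theta_je_j .$$

If $0\le y,y'\le z$, then $\sqrt{yy'}\ge y+y'-z$. Applying this to each term of $\Pi_i(A)$ with $a_i=j$ gives

$$\Pi_i(A)\ge(1+\eta)\,\Pi_{i+1}(A). \tag{3.7}$$

The function $\pi_--\pi_+$ is nondecreasing and goes from $-1$ to 1. Choose $u_i$ so that it is nonpositive to the left of $u_i$ and nonnegative to the right. For $j\ge0$, put $x_j=u_i+2^{-j}$ and $y_j=u_i-2^{-j}$. Writing $Q'=Q_{i+1}$, form

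$$\widetilde Q=\Big(1-\frac{2\delta}3\Big)Q'[A]+\delta\sum_{j\ge1}\theta_j\big(Q'[A_{\le x_j}]+2Q'[A_{\ge x_j}]+Q'[A_{\ge y_j}]+2Q'[A_{\le y_j}]\big).$$

Only finitely many different sets occur here. For $t\in A$, the coefficients of the sets containing $t$ add up to at least

$$1+\delta\sum_{j\ge1}\theta_j1_{|t_i-u_i|\ge2^{-j}}\ge1+\tfrac\delta4\rho(t_i-u_i). \tag{3.8}$$

We now bound the mass. For $j\ge0$, the choice of $u_i$ gives

$$2\pi_+(x_j)\le\pi_-(x_{j+1})+\pi_+(x_j)\le1+e_{j+1}. \tag{3.9}$$

So either $\pi_+(x_j)\le3/4$ or $e_{j+1}>1/2$. Since $(3/4)^{\alpha-1}\le\delta/8$, in both cases

$$2\pi_+(x_j)^\alpha\le\tfrac14\pi_+(x_j)+4e_{j+1}.$$

By (3.9), we also have $\pi_-(x_j)^\alpha-1\le e_j-\pi_+(x_{j-1})$ for $j\ge1$. On summing, the terms in $\pi_+$ telescope, because $\theta_j/4=\theta_{j+1}$:

$$\delta\sum_{j\ge1}\theta_j\big(\pi_-(x_j)^\alpha+2\pi_+(x_j)^\alpha-1\big)\le17\eta-\tfrac\delta4\pi_+(x_0).$$

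The points $y_j$ are treated symmetrically. Hence the mass of $\widetilde Q$ is at most

$$\Pi_{i+1}(A)^\alpha\Big[1+34\eta-\tfrac\delta4\big(\pi_+(x_0)+\pi_-(y_0)\big)\Big]. \tag{3.10}$$

Append $u_i$ to the vector in each triple, and distinguish two cases.

* If $e_1>1/2$, put $i$ in $J$ and take $Q_i[A]=(1+\delta)^L\widetilde Q$. Here $\delta\le8\eta$, so the mass is at most $\Pi_{i+1}(A)^\alpha(1+\eta)^{34+8L}$.
* If $e_1\le1/2$, leave $i$ out of $J$ and take $Q_i[A]=\widetilde Q+Q'[A_{\ge x_0}]+Q'[A_{\le y_0}]$. By (3.9) and its mirror image, $\pi_+(x_0)$ and $\pi_-(y_0)$ are at most $3/4$. The negative term in (3.10) therefore absorbs the added mass.

In both cases (3.7) gives the required bound on the mass. Inequality (3.6) follows from (3.8), the extra factor or terms just introduced, and $1+x\ge e^{x/2}$ on $[0,2]$.

Finally, normalize $Q_1[A]$ to obtain $Q$. Let $\nu$ have density with respect to $Q$ proportional to the integrand in (3.6). The integral of that integrand against $Q$ is at least $e^{-\alpha V_0(A)}$, which gives (3.5). ∎

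*Proof of Theorem 3.1.* Take $2^{k_1}\ge\max_{t\in T}\|t\|_\infty$. Starting from $B_{k_1+1}=T$, apply Lemma 3.3 successively with $A=B_{k+1}$. This gives a law $Q$ for the sequence $\omega=(u_k,J_k,B_k)_{k_0\le k\le k_1}$, and a law $\nu_t$ for each $t\in T$.

Write $d_k=d_k(t;u_k,J_k)$. Let $H_k(t)$ be the relative entropy between the laws, under $\nu_t$ and $Q$, of the part $\omega_{\ge k}$ of the sequence. Multiply (3.5) by $2^k$ and sum; the potentials telescope. By the chain rule and $\sum_{k\le l}2^k\le2^{l+1}$,

$$\Theta:=\max_{t\in T}\sum_{k=k_0}^{k_1}2^k\big(H_k(t)+\mathbb E_{\nu_t}d_k\big)\le8\alpha V_{k_1}(T). \tag{3.11}$$

We also set $u_{k_1+1}=0$ and $J_{k_1+1}=\emptyset$.

*Step 1: an interval for each coordinate.* Let $\kappa_i$ be the largest $k$ with $i\in J_k$, or $k_0-1$ if there is none. Let $\Delta_{k,i}$ be $u_{k,i}-u_{k+1,i}$ truncated to $[-3\cdot2^k,3\cdot2^k]$. Define

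$$z_i=\sum_{\kappa_i<k\le k_1}\Delta_{k,i},\qquad I_i=[z_i-2^{\kappa_i+1},z_i+2^{\kappa_i+1}],$$

and let $\bar t_i$ be the point of $I_i$ nearest to $t_i$.

If $|t_i-u_{k,i}|\le2^k$ for all $k>\kappa_i$, no term of $z_i$ is truncated and $t_i\in I_i$. Otherwise let $l>\kappa_i$ be the largest scale where this fails. The terms with $k>l$ add up to $u_{l+1,i}$, so $|t_i-z_i|\le8\cdot2^l$. Coordinate $i$ then contributes at least 1 to $d_l$. Thus

$$\|t-\bar t\|_1\le8\sum_{k=k_0}^{k_1}2^kd_k. \tag{3.12}$$

*Step 2: prediction inside the intervals.* Cut $I_i$ into $N=\lceil\delta^{-1/2}\rceil$ equal closed pieces. The *label* of a real number is a piece nearest to it, with ties broken by a fixed rule. Process the indices with $\kappa_i\ge k_0$ in decreasing order of $\kappa_i$, breaking ties by index. For each one, we choose a prediction $\hat t_i\in I_i$ and then, if $i\in W$, learn the label of $t_i$. Here $W$ is independent of $\omega$.

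Let $A\subset T$ be the set consistent with the labels learned so far. Let $R$ be the set of unprocessed indices, $i$ the next index, and $R'=R\setminus\{i\}$. With $W'$ an independent copy of $W$, put

$$\phi(A,R)=\mathbb E\,S(A;1_{W'\cap R}),\qquad \psi=\mathbb E\,S(A;1_{(W'\cap R')\cup\{i\}}).$$

Then $\phi(A,R)=(1-\delta)\phi(A,R')+\delta\psi$.

Let $A_P$ be the part of $A$ whose $i$-th coordinate has label $P$, and consider only pieces with $A_P\ne\emptyset$. Monotonicity gives $\psi\ge\phi(A_P,R')$. Starting a tree with a test across the gap between two pieces gives

$$2\psi\ge\operatorname{dist}(P,P')+\phi(A_P,R')+\phi(A_{P'},R').$$

So the intervals obtained by enlarging each $P$ by $\psi-\phi(A_P,R')$ on both sides meet pairwise, and each meets $I_i$. They have a common point in $I_i$; choose one as $\hat t_i$ by a fixed rule. If $P_i$ is the label of $t_i$, then

$$\delta\operatorname{dist}(\hat t_i,P_i)\le\phi(A,R)-\big[(1-\delta)\phi(A,R')+\delta\phi(A_{P_i},R')\big].$$

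The right side is the conditional expected decrease of $\phi$, so these inequalities telescope. Each piece has length at most $4\sqrt\delta\,2^{\kappa_i}$, and $\bar t_i\in P_i$. Set $\hat t_i=z_i$ when $\kappa_i=k_0-1$. Since $\delta|J_k|\le d_k$, we obtain

$$\mathbb E_W\|\bar t-\hat t\|_1\le\delta^{-1}\mathbb E\,S(T;1_W)+4\delta^{-1/2}\sum_{k=k_0}^{k_1}2^kd_k+n2^{k_0}. \tag{3.13}$$

*Step 3: chaining the predictions.* Write $\hat t=\sum_{k=k_0}^{k_1}X_k$, where $X_{k,i}$ equals $\Delta_{k,i}$ for $k>\kappa_i$, equals $\hat t_i-z_i$ for $k=\kappa_i$, and is zero for $k<\kappa_i$. By (3.4),

$$\|X_k\|_2^2\le18\cdot4^k\delta^{-1}(d_k+d_{k+1}).$$

Given $W$, the vector $X_k$ is determined by $\omega_{\ge k}$ and the labels of the indices $i\in W$ with $\kappa_i\ge k$. Extend $Q$ by drawing these labels uniformly, and predict $z_i$ whenever the labels have become inconsistent. Extend $\nu_t$ by using the true labels. Since $\log N\le L$, the relative entropy of the data determining $X_k$, averaged over $W$, is at most

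$$H_k(t)+\delta L\sum_{l=k}^{k_1}\mathbb E_{\nu_t}|J_l|\le H_k(t)+\sum_{l=k}^{k_1}\mathbb E_{\nu_t}d_l.$$

Now let $t=t(r)$ maximize $\langle r,t\rangle$, with $r$ independent of $W$. For fixed $r$ and $W$, apply (2.6) to

$$g=\tau\langle r,X_k\rangle-\tfrac12\tau^2\|X_k\|_2^2,\qquad \tau=\sqrt\delta\,2^{-k}.$$

The reference law does not depend on $r$, so Jensen's inequality and $\cosh x\le e^{x^2/2}$ give $\mathbb E_r\log\mathbb E_Qe^g\le0$. Hence

$$\mathbb E\langle r,X_k\rangle\le\delta^{-1/2}2^k\,\mathbb E\Big[H_k(t)+\sum_{l=k}^{k_1}d_l+9d_k+9d_{k+1}\Big].$$

Sum over $k$, and bound $\langle r,t-\hat t\rangle$ by (3.12) and (3.13). This yields

$$b(T)\le\delta^{-1}\mathbb E\,S(T;1_W)+C\delta^{-1/2}\Theta+n2^{k_0}+C2^{-k_1}\max_{t\in T}\|t\|_2^2 .$$

Insert (3.11) and Lemma 3.2, and let $k_0\to-\infty$ and $k_1\to\infty$. ∎

We can now state the main upper bound.

**Theorem 3.4.** *For every class $\mathcal F$, every distribution $\mu$ and all $1\le m\le n$,*

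$$R_n\le(1+m^{-1/2})\,s_m+C\log\Big(\frac{en}m\Big)\frac{D_m}{\sqrt n}. \tag{3.14}$$

*In particular,*

$$R_n\le\frac{CD_n}{\sqrt n}\le\frac {C'}{\sqrt n}\sum_{m\le n}\frac{s_m}{\sqrt m}. \tag{3.15}$$

*Proof.* By monotone convergence we may take $\mathcal F$ finite. Apply Theorem 3.1 to $\mathcal F|_n$ with $\delta=m/n$. The size $N=|W|$ is binomial with mean $m$. By Lemma 2.2, $Ns_N\le\max(m,N)s_m$, where the left side is 0 if $N=0$. Since $\mathbb E\max(m,N)\le m+\sqrt m$, the first term of Theorem 3.1 has expectation at most $n(1+m^{-1/2})s_m$.

For the second term, reorder the data so that the $U_i$ increase. This does not change the law of the data. Put $Y^2=\max_ii/(nU_{(i)})$. This is the supremum of the mean-one reversed martingale $\#\{i:U_i\le x\}/(nx)$, so $\mathbb P(Y^2>y)\le1/y$.

The $i$-th weight is at most $Y\sqrt{n/i}$ for $i\le m$, and at most $Y\sqrt{n/m}\,1_{i\le N}$ for $i>m$. By sublinearity, the expected total margin is at most

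$$\sqrt n\,D_m\,\mathbb EY+\sqrt{n/m}\;s_m\,\mathbb E\big[Y\max(m,N)\big].$$

We have $\|Y\|_{3/2}\le C$ and $\|N\|_3\le Cm$. By Hölder's inequality and (2.2), the expression is at most $C\sqrt nD_m$. This proves (3.14). Taking $m=n$ and using (2.2) gives (3.15). ∎

## 4 Lower bound

The lower bound holds for the same distribution at every sample size.

**Theorem 4.1.** *For every nonempty $T\subset\mathbb R^n$ and $w\ge0$,*

$$S(T;w)\le\mathbb E\sup_{t\in T}\sum_ir_iw_it_i.$$

*In particular, $s_n\le R_n$.*

*Proof.* Run a shattering tree using $r_i$ as the coin for index $i$. Fix a surviving vector at each leaf, and let $t$ be the one reached. Given the leaf, the unused signs are uniform, so they contribute zero in expectation. A test $(i,x,\gamma)$ gives $r_it_i\ge\gamma+r_ix$. The last term has mean zero, because the test is chosen before $r_i$ is seen. ∎

In the next theorem, $R_n$ and $s_n$ may refer to a single distribution, or both may be suprema over any family of distributions. A positive sequence is *regularly varying with index $\zeta$* if $a_{\lceil xn\rceil}/a_n\to x^\zeta$ for all $x>0$. It is *slowly varying* if $\zeta=0$.

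**Theorem 4.2.** *Let $2<p\le\infty$, and let $a_n$ be regularly varying with index $-1/p$.*

1. *$R_n=O(a_n)$ if and only if $s_n=O(a_n)$.*
2. *$R_n\asymp a_n$ if and only if $s_n\asymp a_n$.*
3. *If $s_n/a_n\to1$ and $p<\infty$, then*
$$1\le\liminf_n\frac{R_n}{s_n}\le\limsup_n\frac{R_n}{s_n}\le1+\frac{C\log p}{p-2}.$$
4. *If either $R_n$ or $s_n$ is slowly varying, then $R_n/s_n\to1$.*

*Proof.* Theorems 3.4 and 4.1 and inequality (2.2) remain true after taking suprema over distributions. By Karamata's theorem,

$$\sum_{l\le m}\frac{a_l}{\sqrt l}\sim\frac{\sqrt m\,a_m}{1/2-1/p}. \tag{4.1}$$

Together with (3.15) and Theorem 4.1, this proves part 1 and the "if" direction of part 2.

Suppose that $R_n\asymp a_n$. Then $s_n=O(a_n)$. Apply (3.14) with $n=km$. There are positive constants $c_1,C_1$, independent of $k$, such that for all large $m$,

$$c_1k^{-1/p}a_m\le R_{km}\le2s_m+C_1k^{-1/2}\log(ek)\,a_m .$$

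Fixing a large $k$ completes part 2.

If $s_n/a_n\to1$, take $m=\lceil\delta n\rceil$ in (3.14). By (2.2) and (4.1),

$$\limsup_n\frac{R_n}{s_n}\le\delta^{-1/p}\Big(1+\frac{C\sqrt\delta\log(e/\delta)}{1/2-1/p}\Big).$$

The choice $\delta=p^{-2}$ gives part 3. For $p=\infty$, letting $\delta\to0$ gives part 4 when $s_n$ is slowly varying. If $R_n$ is slowly varying, use $s_l\le R_l$ in (2.2) and take $n=km$ in (3.14). This gives $\liminf s_m/R_m\ge1-Ck^{-1/2}\log(ek)$, and we let $k\to\infty$. ∎

By (2.1), parts 1 and 2 also hold for the estimation error $\mathcal E_n$ whenever $0\in\mathcal F$ and the means $\mathbb E_\mu f$ are uniformly bounded. Taking the family of all distributions gives the universal estimation error.

Two features of Theorem 3.4 are optimal.

* *The leading constant.* For the $\pm1$-valued step functions on $[0,1]$ with rational breakpoints, under Lebesgue measure, $R_n=s_n=1$. The right side of (3.14) tends to 1 when $m$ and $n/m$ tend to infinity.
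* *The order of the weights.* Take all sign functions on $d$ equally likely points. Then $\sqrt nR_n\to\sqrt{2d/\pi}$, and a path contains at most $d$ tests, each with margin at most 1. Any nonincreasing weights that can replace $i^{-1/2}$ in $R_n\le CD_n/\sqrt n$ must therefore satisfy $w_1+\dots+w_d\ge c\sqrt d$.

## 5 From the hypothesis class to the loss class

Let $Z=(X,Y)$, and let $\mathcal F$ be the excess loss class of a hypothesis class $\mathcal H$. If the loss is $K$-Lipschitz in the prediction, the contraction principle [11, Chapter 4] gives $R_n(\mathcal F)\le KR_n(\mathcal H)$. By (2.1) and (3.15),

$$\mathcal E_n(\mathcal F)\le CKn^{-1/2}D_n(\mathcal H).$$

The right side involves only the hypothesis class and the distribution of the inputs.

There is no loss in this reduction in general. For $|h|\le1$ and labels $Y\in\{\pm1\}$, the absolute loss is $1-Yh(X)$, so $R_n(\mathcal F)=R_n(\mathcal H)$. In that problem, the conditions of Theorem 4.2 on $s_n(\mathcal H)$ are necessary as well as sufficient.

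## 6 Application

### 6.1 Classes with finite fat-shattering dimension

Lemma 2.3 and (3.15) give

$$\sqrt nR_n\le CD_n\le C'\,\mathbb E\int_0^\infty\sqrt{\mathrm{fat}_\epsilon(\mathcal F|_n)}\,d\epsilon. \tag{6.1}$$

Thus, up to an absolute constant, our bound is never worse than that of Rudelson and Vershynin, even when theirs is applied to the observed data. For a bounded class with $\mathrm{fat}_\epsilon=O(\epsilon^{-p})$, it returns the known rates $n^{-1/2}$, $n^{-1/2}\log n$ and $n^{-1/p}$.

At $p=2$, a factor $\log n$ separates (1.1) from the lower bound in [8]. Total margins reduce this gap to $\sqrt{\log n}$ for every class.

**Corollary 6.1.** *Let $\Lambda_n$ be the supremum of $S(T;w)$ over all restrictions $T$ of $\mathcal F$ to $n$ points, not necessarily distinct, and all $w\ge0$ with $\|w\|_2=1$. Then*

$$c\Lambda_n\le\sqrt n\,\sup_\mu R_n\le C\sqrt{\log(en)}\;\Lambda_n .$$

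*Proof.* The upper bound follows from (3.15), since $\sum_{i\le n}1/i\le\log(en)$.

For the lower bound, sample the $i$-th point with probability $q_i=(w_i^2+1/n)/2$. Let $\xi_i$ be the sum of the signs attached to its occurrences. Then $\mathbb E\xi_i^2=nq_i\ge1/2$ and $\mathbb E\xi_i^4\le5(nq_i)^2$. Hölder's inequality gives $\mathbb E|\xi_i|\ge w_i\sqrt{n/10}$. Given their absolute values, the $\xi_i$ have independent uniform signs. Theorem 4.1 and convexity in the weights now give

$$nR_n\ge\mathbb E\,S(T;|\xi|)\ge\sqrt{n/10}\;S(T;w).\qquad∎$$

### 6.2 Classes with finite bracketing entropy

Let $N_{[\,]}(\epsilon)$ be the least number of brackets $\{f:l\le f\le u\}$ with $\|u-l\|_{L_2(\mu)}\le\epsilon$ that cover $\mathcal F$. The bracketing maximal inequality [16, 22] applies to many classes of infinite fat-shattering dimension. It too is contained in (3.15).

**Proposition 6.2.** $D_n\le C\int_0^\infty\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon$.

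*Proof.* Assume that the integral is finite. Fix $y>0$, a cover by $N=N_{[\,]}(\epsilon)$ brackets, the data and a tree. For a bracket of width $h=u-l$, call a test $(i,x,\gamma)$ *decisive* if $\gamma>h(Z_i)$. The bracket can survive in at most one child of such a test. So $2^{\#\text{decisive tests}}$, multiplied by the indicator that the bracket survives, is a supermartingale.

Sum over brackets and apply Jensen's inequality. The bracket of the surviving function has at most $\log_2N$ decisive tests in expectation. Hence, averaging only over the path,

$$\mathbb E\,\#\{i:\gamma_i>y\sqrt i\}\le\log_2N+\max_h\#\{i:h(Z_i)>y\sqrt i\}.$$

Each count on the right is a sum of independent indicators with total mean at most $\epsilon^2/y^2$. By exponential moments, the maximum has expectation at most $\log N+2\epsilon^2/y^2$. Put $H_j=\log N_{[\,]}(2^j)$, choose $\epsilon$ separately for each $y$, and integrate:

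$$D_n\le C\int_0^\infty\inf_{j\in\mathbb Z}\Big(H_j+\frac{4^j}{y^2}\Big)dy\le C\sum_j\int_0^\infty\min\Big(H_j,\frac{4^{j+1}}{y^2}\Big)dy=4C\sum_j2^j\sqrt{H_j}.$$

For the middle inequality, use the index following the largest $j$ with $H_j>4^{j+1}/y^2$. If there is no such $j$, the infimum is zero. The last sum is at most a constant times the stated integral. ∎

### 6.3 The unit ball of $\ell_p$

Let $2<p<\infty$, and let $\mathcal F$ consist of the finitely supported rational functions on $\mathbb N$ with $\sum_z|f(z)|^p\le1$. Then $\mathrm{fat}_\epsilon(\mathcal F)\asymp\epsilon^{-p}$ as $\epsilon\to0$. If the data take $K_n$ distinct values, then

$$S(\mathcal F|_n)=K_n^{1-1/p}.$$

The lower bound comes from shattering those values with any margin below $K_n^{-1/p}$. For the upper bound, credit a test that has outcome $\sigma$ with the length of the part of $(x-\gamma,x+\gamma)$ having sign $\sigma$. Its expected credit is $\gamma$. The parts credited at one value $z$ are disjoint and lie between 0 and $f(z)$, where $f$ is a surviving function. The total credit is thus at most $\sum|f(z)|\le K_n^{1-1/p}$, the sum being over the observed values.

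Since $\mathbb EK_n=o(n)$, (3.15) gives $R_n=o(n^{-1/p})$ for every fixed $\mu$. If $\mu\{z\}$ is proportional to $z^{-a}$ with $1<a<2-2/p$, then $K_n$ has mean of order $n^{1/a}$ and variance at most its mean. Theorem 4.2 gives

$$R_n\asymp n^{(1-1/p)/a-1}.$$

The bound on $R_n$ from the last expression in (6.1) is larger by a factor of order $n^{(1-1/a)/2}$.

### 6.4 Stable processes

For stable processes, the upper and lower bounds match without any regularity assumption. Let $1<q<2$ and $\mathcal F\subset L_q(\mu)$. Let $\Gamma_i$ be the points of a unit-rate Poisson process on $(0,\infty)$, independent of the data and the signs. Up to normalization, the series

$$X_f=\sum_ir_i\Gamma_i^{-1/q}f(Z_i)$$

represents the symmetric $q$-stable process associated with $\mu$ [11, Chapter 5].

**Corollary 6.3.** *Let $\Xi$ be the expected total margin of $\mathcal F$ on $Z_1,Z_2,\dots$ with weights $\Gamma_i^{-1/q}$. Then*

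$$\Xi\le\mathbb E\sup_fX_f\le C(2-q)^{-1/2}\,\Xi .$$

*Proof.* For finite $\mathcal F$ the series converges in $L_1$, so it suffices to treat finite classes and partial sums. The lower bound is Theorem 4.1. Theorem 3.1 with $\delta=1$ bounds each partial sum by $C$ times the expected total margin with weights

$$\Gamma_i^{-1/q}U_i^{-1/2}=(\Gamma_iU_i^{q/2})^{-1/q}.$$

The points $\Gamma_iU_i^{q/2}$ form a Poisson process of rate $\mathbb EU_1^{-q/2}=2/(2-q)$, with independent marks $Z_i$. The expected total margin is therefore at most $(2/(2-q))^{1/q}\,\Xi\le C(2-q)^{-1/2}\,\Xi$. ∎
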